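# Lower Bounds Beyond the Clique Inequalities for the Facility Location Problem with Clients' Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**—The facility location problem with strict clients' preferences is considered. For every fixed $k$, relaxations of polynomial size are constructed that imply all clique inequalities, all odd-cycle inequalities, and all valid inequalities involving at most $k$ clients. For arbitrary preferences, the relaxation is a semidefinite program. If the preference matrix has bounded rank or is given by distances in an undirected planar network, it is a linear program that can be written down in polynomial time. Instances are presented on which the new bounds are exact, while all the inequalities listed above give an exponentially small bound. For arbitrary preferences, the clique bound of Vasil'ev, Klimentova, and Kochetov is shown to be NP-hard to compute, and no cost-independent linear formulation of polynomial size dominates it.

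**Keywords:** facility location with preferences, lower bounds, clique inequalities, extended formulations, planar networks.

## INTRODUCTION

In the facility location problem with clients' preferences, a planner opens a set of facilities, and each client then goes to the open facility that it ranks highest. The planner pays for opening and for service and wants to minimize the total. The rankings need not agree with the service costs, and the natural linear relaxation can be very weak.

The model goes back to Hanjoul and Peeters [2]. In [3], it was strengthened by an exponential family of valid inequalities. Vasil'ev, Klimentova, and Kochetov [1] proved that this family consists of clique inequalities of a set packing relaxation. They obtained a clique bound $LB_8$ that dominates the earlier bounds, suggested adding odd-hole inequalities, and left open how to handle so many inequalities efficiently. A cutting plane method was developed in [4], and facets were studied in [5]. The same model appears in assortment optimization under rankings, where strengthened formulations were given in [6, 7].

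For stable sets in general graphs, the clique inequalities follow from a small semidefinite program (see [8]) and from a linear program of quasi-polynomial size [10]. Polynomial size is impossible for linear programs [11]; the optimal exponent was found in [12]. In [13], large complete or anticomplete pairs of vertex sets were used to separate cliques from stable sets by polynomially many cuts. In [14], communication protocols were turned into formulations by taking unions and intersections. Large homogeneous pairs are known to exist for semialgebraic relations [15] and for pseudo-segments [25], and short protocols for half-spaces were given in [16].

In this paper, we replace the clique inequalities by a stronger requirement. A point must survive complete branching on every set of assignments of which at most $k$ can occur together. The main result (Theorem 5) is that, for fixed $k$, this requirement can be enforced by a linear program constructed in polynomial time if the preferences have bounded rank or come from a planar network. The first class includes the choice of the nearest facility in a Euclidean space of fixed dimension. The construction develops the ideas of [10, 13, 14]. Its main new ingredient is a theorem on homogeneous pairs for planar distances (Theorem 4). For arbitrary preferences, we meet the same requirement by a semidefinite program, using the decomposition argument of Karlin, Mathieu, and Nguyen [9]. The degrees of the polynomials are large, and no computational claims are made.

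Section 1 fixes the notation. In Section 2, the new relaxations are defined and shown to dominate $LB_8$. The linear formulations are constructed in Section 3. Section 4 shows that the gain can be exponential and that linear formulations require some restriction on the preferences.

## 1. STATEMENT OF THE PROBLEM

Let $I$ be a set of $m\ge2$ facilities and $J$ a set of $n\ge1$ clients. Opening facility $i$ costs $f_i\ge0$, and serving client $j$ from it costs $c_{ij}\ge0$. Client $j$ prefers $l$ to $i$ if $g_{lj}<g_{ij}$. As in [1], the entries in each column of $g$ are distinct. All data are rational. Put

$$S_{ij}=\{l\in I: g_{lj}<g_{ij}\},\qquad T_{ij}=\{l\in I: g_{lj}>g_{ij}\}.$$

The variable $y_i$ indicates that $i$ is open, and $x_{ij}$ indicates that $i$ serves $j$. The problem is to find

$$\mathrm{Opt}=\min\ \sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i \tag{1}$$

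over the 0–1 solutions of

$$\sum_{i\in I}x_{ij}=1,\qquad j\in J, \tag{2}$$

$$0\le x_{ij}\le y_i\le1,\qquad i\in I,\ j\in J, \tag{3}$$

$$x_{ij}+y_l\le1,\qquad i\in I,\ j\in J,\ l\in S_{ij}. \tag{4}$$

Let $R$ be the polytope (2)–(4), and let $P_c$ be the convex hull of its 0–1 points. Every nonzero 0–1 vector $y$ extends to exactly one such point. The elements of $V=I\times J$ are called *assignments*, and $N=mn$.

The *size* of a formulation is the number of its variables and constraints, including auxiliary ones. A semidefinite constraint is counted by the number of entries of its matrix.

## 2. STRENGTHENING THE CLIQUE FORMULATION

### 2.1. Known Valid Inequalities

Put $y_i'=1-y_i$. We give each variable a *head*, which it requires to be open, and a *closed set*, which it requires to be closed:

- $x_{ij}$ has head $i$ and closed set $S_{ij}$;
- $y_i$ has head $i$ and an empty closed set;
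- $y_i'$ has no head and has closed set $\{i\}$.

Two variables *conflict* if the head of one lies in the closed set of the other. This defines the *conflict graph*. Two assignments conflict if their variables do; in particular, different assignments of one client conflict.

On $R$, a variable with head $i$ is at most $y_i$, and a variable whose closed set contains $i$ is at most $1-y_i$. Thus, two conflicting variables sum to at most 1 on $R$. A *clique inequality* bounds the sum over a clique of the conflict graph by 1. An *odd-cycle inequality* bounds the sum over a cycle of length $2l+1$ by $l$. Both are valid for $P_c$.

We keep the numbering of the bounds used in [1].

1. The bound $LB_4$ is given by (2), (3), and the following inequalities from [3]:

$$x_{ij}\le x_{ij'}\qquad\text{if } S_{ij'}\subseteq S_{ij}, \tag{5}$$

$$y_i+\sum_{t=1}^{s}\ \sum_{l\in T_{ij_t}\cap S_{ij_1}\cap\dots\cap S_{ij_{t-1}}}x_{lj_t}\le1,\qquad i\in I,\ j_1,\dots,j_s\in J. \tag{6}$$

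By (2), inequality (5) is equivalent to the clique inequality $x_{ij}+\sum_{l\ne i}x_{lj'}\le1$.

2. The bounds $LB_7$ and $LB_8$ are given by (2), (3), (5), and the clique inequalities of two set packing relaxations. It is proved in [1] that $LB_4\le LB_7\le LB_8$. An edge in either relaxation joins two variables that cannot both equal 1, and at least one of them has a head. Such variables conflict, since otherwise opening exactly their heads would make both equal to 1. Consequently, *every point of $R$ that satisfies all clique inequalities of the conflict graph has cost at least $LB_8$.*

3. The inequalities of [6], some of which underlie the formulation in [7], take the form $\sum_{i\in E}x_{ij'}\le\sum_{i\in E}x_{ij}$, where $E$ is an initial segment of the ranking of $j$. By (2), they are also clique inequalities.

A valid inequality is called a *$k$-client inequality* if it involves the assignments of at most $k$ clients and any of the variables $y_i$. Denote by $LB_9(k)$ the minimum of (1) over $R$ subject to all clique, odd-cycle, and $k$-client inequalities. Then $LB_8\le LB_9(k)$. We compare our bounds with $LB_9(k)$. This comparison covers other families, such as the facets in [5], insofar as they belong to these three classes.

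### 2.2. Branching on Sets of Bounded Width

**Definition 1.** The *width* of $A\subseteq V$ is the largest number of pairwise nonconflicting assignments in $A$. Put

$$R(A)=\operatorname{conv}\{(x,y)\in R: x_v\in\{0,1\}\text{ for all }v\in A\}.$$

Let $P^k$ be the intersection of the polytopes $R(A)$ over all $A$ of width at most $k$, where $k\ge1$.

A set of width 1 may already involve all the clients, and there may be exponentially many such sets.

**Definition 2.** A *$k$-formulation* is a system of constraints, independent of the costs, whose solution set has a projection $Q$ on the variables $(x,y)$ with $P_c\subseteq Q\subseteq P^k$. The infimum of (1) over $Q$ is denoted by $LB_{10}(k)$.

The comparisons proved for $LB_{10}(k)$ hold for every choice of the $k$-formulation.

**Theorem 1.** *Let $a^{\mathrm T}x+b^{\mathrm T}y\le\beta$ be valid for $P_c$, where $a\ge0$ and the support of $a$ has width at most $k$. Then this inequality holds on $P^k$. Moreover, all clique, odd-cycle, and $k$-client inequalities hold on $P^k$, so that*

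$$LB_8\le LB_9(k)\le LB_{10}(k)\le\mathrm{Opt}.$$

**Proof.** Let $A$ be the support of $a$. It suffices to consider a point $(x,y)\in R$ that is integer on $A$. By (2) and (3), the vector $y$ belongs to $\{y\in[0,1]^m:\sum_i y_i\ge1\}$, which is the convex hull of the nonzero 0–1 vectors. Write $y=\sum_t\mu_ty^t$ as a convex combination of such vectors with $\mu_t>0$. Let $(x^t,y^t)$ be the corresponding feasible solutions.

Each $y^t$ agrees with $y$ wherever $y$ is integer. Hence, by (3) and (4), $x_v=1$ implies $x^t_v=1$. Therefore $a^{\mathrm T}x\le a^{\mathrm T}x^t$, and

$$a^{\mathrm T}x+b^{\mathrm T}y\le\sum_t\mu_t(a^{\mathrm T}x^t+b^{\mathrm T}y^t)\le\beta.$$

The assignments in a clique form a set of width at most 1. The assignments of $k$ clients form a set of width at most $k$, and their coefficients can be made nonnegative by adding multiples of (2). This gives the clique and $k$-client inequalities.

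For odd cycles we use the argument of [18]. The conflicts among the variables $y_i,y_i'$ form a matching, so a cycle of length $2l+1$ contains some $x_v$. Take $A=\{v\}$. If $x_v=0$, the other variables of the cycle split into $l$ conflicting pairs. If $x_v=1$, its two neighbors vanish and the rest split into $l-1$ conflicting pairs. In both cases the sum is at most $l$. ∎

We will work with cones. Let

$$K=\{\lambda(1,x,y):\lambda\ge0,\ (x,y)\in R\}.$$

This cone is described by (2)–(4) with the constant 1 replaced by $\lambda$. For $Z,T\subseteq V$, put

$$F(Z,T)=\{(\lambda,x,y)\in K: x_v=0\ (v\in Z),\ \ x_v=\lambda\ (v\in T)\}.$$

The only point of $K$ with $\lambda=0$ is the origin. Hence, as usual in disjunctive programming [17],

$$(x,y)\in R(A)\iff(1,x,y)\in K_A:=\sum_{T\subseteq A}F(A\setminus T,T), \tag{7}$$

where the sum is the Minkowski sum.

### 2.3. Arbitrary Preferences

The next proof is the decomposition argument of [9], adapted to our problem.

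**Theorem 2.** *Every instance has a semidefinite $k$-formulation of size $N^{O(k)}$.*

**Proof.** Consider the real commutative algebra with generators $X_v$ ($v\in V$) and relations $X_v^2=X_v$ and $X_vX_w=0$ for conflicting $v,w$. The products over conflict-free sets form a basis. The unknown is a linear map $\Lambda$ from the elements of degree at most $2k$ to the space of vectors $(\lambda,x,y)$. We require that $\Lambda(1)=(1,x,y)$ and that, for all $e$ of degree at most $k$,

$$\Lambda(e^2)\in K,\qquad \Lambda_{x_v}(e)=\Lambda_\lambda(X_ve)\quad(v\in V).$$

The subscripts denote coordinates. The first condition is one semidefinite constraint for each linear inequality describing $K$, and the second condition is linear. The size is $N^{O(k)}$. A feasible 0–1 point gives the solution $\Lambda(e)=e(x)\,(1,x,y)$, so the projection contains $P_c$.

Let $A$ have width at most $k$. For $T\subseteq A$, put

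$$e_T=\prod_{v\in T}X_v\prod_{v\in A\setminus T}(1-X_v).$$

A product of more than $k$ distinct generators from $A$ vanishes, so $e_T$ has degree at most $k$. We have $e_T^2=e_T$. Also, $X_ve_T=e_T$ for $v\in T$ and $X_ve_T=0$ for $v\in A\setminus T$. Thus $\Lambda(e_T)\in F(A\setminus T,T)$. Since $\sum_Te_T=1$, relation (7) gives $(x,y)\in R(A)$. ∎

## 3. LINEAR FORMULATIONS OF POLYNOMIAL SIZE

### 3.1. Reduction to Homogeneous Pairs

Families below are finite and nonempty, and they may contain repeated members.

**Definition 3.** Let $0<\delta\le1$. A matrix $g$ is *$\delta$-homogeneous* if the following holds. For every family $X$ of pairs $(j,\theta)\in J\times\mathbb Q$ and every family $Y$ of facilities, there are subfamilies $X'$ and $Y'$ with $|X'|\ge\delta|X|$ and $|Y'|\ge\delta|Y|$ such that the inequality $g_{ij}<\theta$ is true for all $(j,\theta)\in X'$, $i\in Y'$, or false for all of them.

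This is a bipartite form of the strong Erdős–Hajnal property.

**Theorem 3.** *Let $g$ be $\delta$-homogeneous, and put $p=\lceil\log_2(k+1)\rceil$ and $\varepsilon=(\delta^2/3)^p$. Then there is a linear $k$-formulation of size $N^{O(\varepsilon^{-1}\log(k+1))}$. For fixed $k$ and $\delta$, it can be constructed in polynomial time, provided that the subfamilies in Definition 3 can be found in polynomial time.*

**Proof.** 1. We claim that every $U\subseteq V$ with $|U|\ge1/\varepsilon$ contains disjoint sets $U_t$, each of size at least $\varepsilon|U|$, of one of two kinds:

(a) two sets $U_1,U_2$ such that every element of $U_1$ conflicts with every element of $U_2$;

(b) sets $U_1,\dots,U_{k+1}$ with no conflicts between different sets.

Take any $W\subseteq V$ with $|W|\ge2$, and split it into two parts of size at least $|W|/3$. Apply Definition 3 to the pairs $(j,g_{ij})$ given by the assignments of the first part and to the heads of the second part. Apply it again to the resulting subsets with their roles exchanged. We obtain two disjoint sets of size at least $\delta^2|W|/3$ between which either all pairs conflict or none do.

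Start with $W=U$, and repeat the operation inside each resulting set, to depth $p$. Every set that has to be split has at least three elements. If a fully conflicting pair of sets appears, we have (a). Otherwise, the $2^p\ge k+1$ final sets give (b).

2. For disjoint $U,Z\subseteq V$, define a cone $K(U,Z)$ recursively. If $|U|<1/\varepsilon$, put

$$K(U,Z)=\sum_{T\subseteq U}F\bigl(Z\cup(U\setminus T),\,T\bigr). \tag{8}$$

Otherwise, choose sets as in step 1. In cases (a) and (b), respectively, put

$$K(U,Z)=K(U\setminus U_1,\,Z\cup U_1)+K(U\setminus U_2,\,Z\cup U_2), \tag{9}$$

$$K(U,Z)=\bigcap_{t=1}^{k+1}K(U\setminus U_t,\,Z). \tag{10}$$

Let $Q=\{(x,y):(1,x,y)\in K(V,\varnothing)\}$.

3. We show by induction on $|U|$ that $(1,x,y)\in K(U,Z)$ for every feasible 0–1 point with $x=0$ on $Z$. In (8), the point lies in one of the summands. In (9), $x$ vanishes on $U_1$ or on $U_2$, so the point again lies in a summand. In both cases, the other summands contain the origin. In (10), the point lies in all the cones. Thus $P_c\subseteq Q$.

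4. We show by induction on $|U|$ that $K(U,Z)\subseteq K_A$ whenever $A\subseteq U\cup Z$ has width at most $k$. Each summand of (8) lies in a summand of (7). In (9), the set $U\cup Z$ is unchanged, so both summands lie in the convex cone $K_A$. In (10), the set $A$ misses some $U_t$, since otherwise it would contain $k+1$ pairwise nonconflicting assignments. For this $t$, we have $K(U\setminus U_t,Z)\subseteq K_A$. Thus $Q\subseteq P^k$.

5. Each step multiplies $|U|$ by at most $1-\varepsilon$. The recursion tree therefore has depth at most $1+\varepsilon^{-1}\ln N$, and each node has at most $k+1$ children. Introduce a vector $(\lambda,x,y)$ for every node. Then (9) and (10) become linear equations between these vectors. A leaf (8) needs at most $2^{1/\varepsilon}$ copies of a system of size $O(m^2n)$. This gives the stated size and running time. ∎

### 3.2. Matrices of Bounded Rank

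The existence statement of the following lemma is known [15]. For an algorithm, we use the cutting theorem [19]. For fixed $d$ and any finite set of hyperplanes in $\mathbb R^d$, it gives in polynomial time a cover of $\mathbb R^d$ by at most $C_d$ closed full-dimensional simplices, possibly unbounded, such that the interior of each meets at most half of the hyperplanes. The constant $C_d$ depends only on $d$.

**Lemma 1.** *A matrix of rank at most $d$ is $\delta$-homogeneous for some $\delta=\delta(d)>0$. For fixed $d$, the subfamilies can be found in polynomial time.*

**Proof.** Write $g_{ij}=\langle u_i,w_j\rangle$ with $u_i,w_j\in\mathbb R^d$. By adding a coordinate that is 0 in every $u_i$ and 1 in every $w_j$, we may assume that $w_j\ne0$. The inequality $g_{ij}<\theta$ says that $u_i$ lies in an open half-space determined by $(j,\theta)$. Decrease the thresholds slightly, changing no comparison, so that the bounding hyperplanes are distinct and contain no $u_i$.

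Apply the cutting theorem. Some simplex contains at least a $1/C_d$ share of the points of $Y$; let them form $Y'$. For at least half of the members of $X$, all these points lie on one side of the hyperplane. At least half of those members give the same answer, and they form $X'$. ∎

### 3.3. Planar Networks

We call $g$ a *planar network matrix* if

$$g_{ij}=\pi_i+\operatorname{dist}(i,j).$$

Here the facilities and clients are placed at vertices of a given connected undirected planar graph with positive edge lengths, and the numbers $\pi_i$ (prices) are arbitrary. We first prove two lemmas on a line.

**Lemma 2.** *Let every member of the families $X$ and $Y$ carry a list of $q$ numbers, called labels. Let $E\subseteq X\times Y$ satisfy $|E|\ge\eta|X||Y|$, where $\eta>0$. Suppose that membership of $(u,w)$ in $E$ depends only on the outcomes $(<,=,>)$ of the $q^2$ comparisons between labels of $u$ and labels of $w$. Then one can find in polynomial time a product $X'\times Y'\subseteq E$ with $|X'|\ge\delta|X|$ and $|Y'|\ge\delta|Y|$, where $\delta=\delta(q,\eta)>0$.*

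**Proof.** Sort the $q|Y|$ labels of $Y$, and mark every $t$th one, where $t=\lfloor\eta|Y|/(2q)\rfloor+1$. The marked values and the open intervals into which they divide the line form at most $C=4q^2/\eta+1$ cells. Each open cell contains at most $\eta|Y|/(2q)$ labels of $Y$.

Call $(u,w)$ *bad* if a label of $u$ and a label of $w$ lie in the same open cell. Each $u$ belongs to at most $\eta|Y|/2$ bad pairs. Hence at least $\eta|X||Y|/2$ pairs of $E$ are not bad.

The *type* of a member is the list of cells containing its labels. Some pair of types accounts for at least a $C^{-2q}$ share of the pairs of $E$ that are not bad. All pairs of these two types have the same comparison outcomes, so all of them belong to $E$. We may take $\delta=\eta C^{-2q}/2$. ∎

A family of functions on $\{1,\dots,p\}$ is called *simple* if, for any two members $\varphi,\varphi'$, the truth value of $\varphi(z)>\varphi'(z)$ changes at most twice as $z$ increases. An ordered pair of functions $(\varphi,\psi)$ is *linked* if $\varphi(z)>\psi(z)$ for some $z$.

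In the next lemma, functions from different families may cross any number of times. The sampling in the proof follows the method of Clarkson and Shor [21].

**Lemma 3.** *There is an absolute constant $\delta_0>0$ such that any two simple families $\mathcal F$ and $\mathcal H$ have subfamilies of sizes at least $\delta_0|\mathcal F|$ and $\delta_0|\mathcal H|$ between which all pairs are linked or no pair is linked. They can be found in polynomial time.*

**Proof.** Take $\varphi_1,\dots,\varphi_r\in\mathcal F$ and $\psi_1,\dots,\psi_r\in\mathcal H$. Call $(a,b)$ *extreme at $z$* if $\varphi_a(z)>\varphi_{a'}(z)$ for all $a'\ne a$ and $\psi_b(z)<\psi_{b'}(z)$ for all $b'\ne b$.

At most $4r$ pairs are extreme at some point. Indeed, record for each $z$ the smallest index that maximizes $\varphi_a(z)$. By simplicity, the resulting sequence has no subsequence $a,a',a,a'$ with $a\ne a'$. Such a sequence on $r$ symbols consists of at most $2r-1$ constant blocks; this is the Davenport–Schinzel bound of order 2 (see [20]). The same holds for the smallest index that minimizes $\psi_b(z)$. Hence the pair of indices takes at most $4r$ values.

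Now draw the $2r$ functions independently and uniformly from their families. Let $\rho$ be the share of linked pairs in $\mathcal F\times\mathcal H$. There are two cases.

(i) Let $\rho\le1/120$, and take $r=16$. By symmetry, $(r,r)$ is extreme somewhere with probability at most $4r/r^2=1/4$. The probability that one of the 30 pairs $(\varphi_r,\psi_b)$, $(\varphi_a,\psi_r)$ with $a,b<r$ is linked is at most $1/4$.

We can therefore fix the first 15 functions of each sample so that, with $\varphi^*=\max_{a<r}\varphi_a$ and $\psi^*=\min_{b<r}\psi_b$, at least half of all pairs $(\varphi,\psi)$ satisfy

$$\varphi\le\psi^*,\qquad\psi\ge\varphi^*,\qquad\{\varphi>\varphi^*\}\cap\{\psi<\psi^*\}=\varnothing. \tag{11}$$

Such a pair is not linked. Otherwise, at some $z$ we would have $\varphi^*(z)\le\psi(z)<\varphi(z)\le\psi^*(z)$, contrary to the last condition.

Discard the functions that violate the first two conditions of (11). At least half of each family remains. Each of the two sets in the last condition is a union of at most 16 intervals. Label each function by the endpoints of its intervals, with repetitions if needed. Represent an empty set by $[-1,-1]$ for $\varphi$ and by $[-2,-2]$ for $\psi$. Disjointness is determined by comparisons of these labels. Lemma 2 with $q=32$ and $\eta=1/2$ gives subfamilies with no linked pair.

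(ii) Let $\rho>1/120$, and take $r=960$. For every linked pair, fix a point $z(\varphi,\psi)$ at which $\varphi>\psi$. The expected number of linked pairs in the sample exceeds $8r$. Hence, in expectation, more than $4r$ linked pairs $(\varphi_a,\psi_b)$ are not extreme at $z=z(\varphi_a,\psi_b)$. For each of them, either $\varphi_{a'}(z)\ge\varphi_a(z)$ for some $a'\ne a$, or $\psi_{b'}(z)\le\psi_b(z)$ for some $b'\ne b$.

There are fewer than $r^3$ index triples of either kind. Thus, for one of the two kinds, a random triple has the stated property with probability at least $2/r^2$. By the symmetry $(\varphi,\psi)\mapsto(-\psi,-\varphi)$, we may assume that it is the first kind. Then there is $\varphi_0\in\mathcal F$ such that at least a $2/r^2$ share of the pairs $(\varphi,\psi)$ satisfy

$$(\varphi_0,\psi)\text{ is linked},\qquad z(\varphi_0,\psi)\in\{\varphi\ge\varphi_0\}. \tag{12}$$

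Every pair satisfying (12) is linked. The set $\{\varphi\ge\varphi_0\}$ is a union of at most two intervals; label $\varphi$ by their endpoints, or by $-1$ if the set is empty. Label $\psi$ by $z(\varphi_0,\psi)$, or by $-2$ if this point is undefined. Lemma 2 with $q=4$ and $\eta=2/r^2$ gives subfamilies in which all pairs are linked.

In both cases only a bounded number of functions has to be fixed, so they can be found by enumeration. ∎

**Theorem 4.** *There is an absolute constant $\delta>0$ such that every planar network matrix is $\delta$-homogeneous. The subfamilies can be found in polynomial time.*

**Proof.** Let $H$ be the network with a fixed plane embedding, and let $X,Y$ be as in Definition 3. A member $(j,\theta)$ of $X$ is located at the vertex of $j$.

1. We use the separator lemma of Lipton and Tarjan [22] (see also [23]). Given a connected planar graph with nonnegative vertex weights and a rooted spanning tree, it finds in polynomial time two tree paths from the root whose deletion leaves components of at most $2/3$ of the total weight each. Apply it to a shortest path tree, weighting each vertex by the number of members of $X$ located there. We obtain two shortest paths $P_1,P_2$.

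Divide $Y$ into classes according to the components of $H-P_1-P_2$. Each member located on the paths forms a class of its own.

If some class has at least $|Y|/3$ members, call it $Y_0$. Let $X_0$ consist of the members of $X$ outside its component (all of $X$ if the class lies on the paths). Otherwise, gather the classes into two groups of at least $|Y|/3$ members each. A member of $X$ shares a component with at most one group. So for one of the groups, say $Y_0$, the family $X_0$ of members sharing no component with it contains at least half of $X$.

In both cases $|X_0|\ge|X|/3$ and $|Y_0|\ge|Y|/3$, and every path between $X_0$ and $Y_0$ meets $P_1\cup P_2$. Thus, for $(j,\theta)\in X_0$ and $i\in Y_0$,

$$g_{ij}<\theta\iff\theta-\operatorname{dist}(j,z)>\pi_i+\operatorname{dist}(i,z)\ \text{ for some }z\in P_1\cup P_2. \tag{13}$$

2. Fix $P\in\{P_1,P_2\}$. Delete the edges outside $P$ that have both ends on $P$; this changes no distance. Every other edge outside $P$ with an end on $P$ leaves it to the left or to the right. At the two ends of $P$, we count all edges as left.

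Let $H_1$ be obtained by deleting the right edges and $H_2$ by deleting the left edges. Let $d_1,d_2$ be the distances in these graphs. A shortest route to a vertex of $P$ may follow $P$ from the moment it first meets it. Hence

$$\operatorname{dist}(u,z)=\min\{d_1(u,z),d_2(u,z)\},\qquad z\in P. \tag{14}$$

3. We claim that, for fixed $\sigma\in\{1,2\}$, any family of functions on $P$ of the form $z\mapsto\alpha-d_\sigma(u,z)$ is simple. Consider two such functions, given by $(u,\alpha)$ and $(u',\alpha')$, with $u,u'$ in the component of $H_\sigma$ that contains $P$. In this component, let

$$D=\{w:\alpha-d_\sigma(u,w)>\alpha'-d_\sigma(u',w)\},$$

and let $D'$ be its complement. By the triangle inequality, a shortest path from $u$ to a vertex of $D$ stays in $D$. Likewise, a shortest path from $u'$ to a vertex of $D'$ stays in $D'$. So each of the two sets is connected or empty.

Suppose that four vertices $z_1,z_2,z_3,z_4$, in this order on $P$, lie alternately in the two sets. Then $H_\sigma$ contains disjoint paths from $z_1$ to $z_3$ and from $z_2$ to $z_4$. On one side of $P$, no edge of $H_\sigma$ is attached. On that side there is a thin disk whose boundary contains $P$ and whose interior misses $H_\sigma$. Both paths lie in the complementary closed disk on the sphere, and their ends alternate on its boundary. So they meet, which is a contradiction.

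If $u$ lies in another component, then $d_\sigma(u,\cdot)$ is infinite on all of $P$. We replace infinity by one sufficiently large constant. This preserves simplicity, preserves (14), and creates no linked pair in the next step. The claim follows. Changing the sign of all functions also preserves simplicity.

4. For each of the eight triples $(P,\sigma,\tau)$, where $\sigma,\tau\in\{1,2\}$, consider the simple families of functions on $P$

$$\varphi_{j,\theta}(z)=\theta-d_\sigma(j,z),\qquad\psi_i(z)=\pi_i+d_\tau(i,z).$$

By (13) and (14), on $X_0\times Y_0$ the inequality $g_{ij}<\theta$ holds if and only if $(\varphi_{j,\theta},\psi_i)$ is linked for at least one triple. Apply Lemma 3 to the eight triples in turn, passing to subfamilies each time. On the final subfamilies all eight relations are constant, and therefore so is the relation $g_{ij}<\theta$. We may take $\delta=\delta_0^8/3$. ∎

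We can now prove the main result.

**Theorem 5.** *Fix $k$, $d$, and $r$. Let the preference matrix be formed by entrywise minima and maxima from at most $r$ given matrices, each of which has rank at most $d$ or is a planar network matrix. Then a linear $k$-formulation can be constructed in polynomial time. In particular, one can compute in polynomial time a lower bound*

$$LB_{10}(k)\ge LB_9(k)\ge LB_8.$$

**Proof.** The truth value of $g_{ij}<\theta$ is determined by the same comparisons for the given matrices. Apply Lemma 1 or Theorem 4 to each of them in turn. This shows that $g$ is $\delta$-homogeneous with $\delta$ depending only on $d$ and $r$, and it finds the subfamilies in polynomial time. Theorems 3 and 1 complete the proof. ∎

Theorem 5 covers linear utilities with a fixed number of attributes. It also covers the choice of the nearest facility in $\mathbb R^D$ for fixed $D$. Indeed, the matrix of squared Euclidean distances has rank at most $D+2$, and the matrix of rectilinear distances is a maximum of $2^D$ matrices of rank at most 2. The costs $c_{ij}$ and $f_i$ are unrestricted in all cases.

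**Remark.** A fixed level of the Sherali–Adams hierarchy applied to $R$ does not give Theorem 5, even on trees. Let client $w=1,\dots,q$ rank first a private facility $\bar w$ and then $1,\dots,q$; these rankings can be realized on a star. Put $x_{ww}=y_w=z_w$ and $x_{\bar ww}=y_{\bar w}=1-z_w$, and set the other variables to zero. This substitution reduces $R$ to the edge relaxation of the stable set problem on the complete graph. Level $t$ of the hierarchy for that relaxation contains the point $z_w=1/(t+2)$ (see [24]). For $q>t+2$, this point violates the clique inequality $\sum_wx_{ww}\le1$.

## 4. COMPARISON OF THE BOUNDS

We first show that $k=1$ can already give an exponential gain over $LB_9(s)$ for any fixed $s$.

**Theorem 6.** *For all $s\ge2$ and $L\ge1$, there is an instance with $(4s+2)L+1$ facilities and $(2s+1)L+1$ clients such that*

$$LB_8\le LB_9(s)\le2^{-L},\qquad LB_{10}(1)=\mathrm{Opt}=1.$$

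*The preferences can be chosen to come from Euclidean distances in the plane, or from distances in a planar network.*

**Proof.** 1. Put $q=2s$. The facilities are $h_0,\dots,h_L$ and, for each $t=0,\dots,L-1$, the facilities $a_{t1},\dots,a_{tq}$ and $b_{t0},\dots,b_{tq}$. The clients are listed in the table.

| Client | Beginning of the ranking | Served at zero cost by |
|---|---|---|
| $*$ | $h_0$ | $h_0$ |
| $(t,0)$ | $a_{t1},\dots,a_{tq},\ h_t,\ b_{t0}$ | $a_{t1},\dots,a_{tq},\ b_{t0}$ |
| $(t,r)$, $1\le r\le q$ | $h_{t+1},\ a_{tr},\ b_{tr}$ | $h_{t+1},\ b_{tr}$ |

All other service costs are 1. Opening $h_L$ costs 1, and the other facilities are free. The remaining parts of the rankings play no role.

For a network, join each client to the facilities listed in its ranking by edges whose lengths lie in $(1,2)$ and increase along the list. This graph is planar, and all unlisted facilities are at distance greater than 3.

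For the plane, put $\gamma=1/(20q)$ and take the following points, each shifted by $(t,2t)$:

$$h_t=(0,-1.1),\quad a_{tr}=(0,r\gamma),\quad b_{t0}=(-0.7,-0.5),\quad b_{tr}=(2+\gamma^3,r\gamma).$$

With the same shift, place client $(t,0)$ at $(0,-0.5)$ and client $(t,r)$ at $(1,r\gamma)$. Place client $*$ at $h_0$. The listed distances for $(t,0)$ are $0.5+r\gamma$, $0.6$, and $0.7$, and all others exceed 1. The listed distances for $(t,r)$ are $0.9-r\gamma$, $1$, and $1+\gamma^3$, and all others are larger. In both realizations, a small perturbation removes the remaining ties.

2. Opening all facilities costs 1. Let $e_j=\sum_ic_{ij}x_{ij}$. We claim that on $P^1$,

$$y_{h_t}\le y_{h_{t+1}}+\sum_{r=0}^qe_{(t,r)}. \tag{15}$$

The assignments of client $(t,0)$ have width 1, so it suffices to check (15) at the points of $R$ where this client is assigned integrally. If it uses $b_{t0}$, then $y_{h_t}=0$. If it uses $a_{tr}$, then $y_{a_{tr}}=1$, so client $(t,r)$ cannot use $b_{tr}$, and $y_{h_{t+1}}+e_{(t,r)}\ge1$. In all other cases, $e_{(t,0)}=1$.

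Adding the inequalities (15) to $1\le y_{h_0}+e_*$ shows that the cost is at least 1 on $P^1$. Hence $LB_{10}(1)=\mathrm{Opt}=1$.

3. Put $\eta_t=2^{-t}$, and define a fractional point by

$$y_{h_t}=\eta_t,\qquad y_{a_{tr}}=\eta_t/q,\qquad y_{b_{tr}}=1.$$

Client $*$ uses $h_0$. Client $(t,0)$ puts weight $\eta_t/q$ on each $a_{tr}$ and $1-\eta_t$ on $b_{t0}$. For $r\ge1$, client $(t,r)$ puts weight $\eta_{t+1}$ on $h_{t+1}$ and $1-\eta_{t+1}$ on $b_{tr}$. This point lies in $R$ and costs $2^{-L}$. We check the three classes of inequalities.

*The $s$-client inequalities.* Given $s$ clients, choose for each $t$ a set $C_t\subseteq\{1,\dots,q\}$ of size $s$ that contains every $r\ge1$ for which $(t,r)$ is among them. Build a random solution as follows. Open $h_0$ and all $b_{tr}$. If $h_t$ is open, open one $a_{tr}$ chosen uniformly, and open $h_{t+1}$ exactly when $r\in C_t$. Open nothing else. The expectation of this solution agrees with our point in all $y_i$ and in the assignments of the given clients. So every valid inequality in these variables is satisfied.

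*Clique inequalities.* Ignore the variables of value zero. The variables $y_{b_{tr}}$ then have no conflicts and can be ignored too. Call the remaining variables $y_i'$ and the assignments to the facilities $b_{tr}$ *negative*, and call the others *positive*.

Negative variables do not conflict with one another. A positive variable with head $i$ has value $y_i$. Two positive variables conflict only if their heads are $a_{tr}$ and $a_{tr'}$ with $r\ne r'$. Thus the positive members of a clique sum to at most 1. If the clique contains $y_i'$, the assignment to $b_{t0}$, or the assignment to $b_{tr}$ with $r\ge1$, then they sum to at most $y_i$, $\eta_t$, or $\eta_{t+1}$, respectively. In every case, the clique inequality holds.

*Odd-cycle inequalities.* A cycle through a variable of value zero satisfies its inequality, as in the proof of Theorem 1. For the other cycles, define the slack of an edge as 1 minus the sum of the values of its ends. Slacks are nonnegative, and we must show that they total at least 1.

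An odd cycle has an odd number of edges with two positive ends. Each has slack $1-2\eta_t/q\ge1/2$ for some $t$, so we may assume that there is exactly one, with heads $a_{tr}$ and $a_{tr'}$. Walk from either of its ends along the rest of the cycle. Passing through a variable $y_i'$ does not change the head of the current positive variable. Hence the cycle contains an edge from a variable with head $a_{tr}$ to a negative assignment, and another such edge for $a_{tr'}$. Each has slack at least $\eta_{t+1}-\eta_t/q\ge\eta_t/q$. The total is at least 1, so $LB_9(s)\le2^{-L}$. ∎

The last theorem explains the restriction on the preferences in Theorem 5. It transfers two known facts about a graph $\Gamma$ with vertex set $W$.

- It is NP-hard to maximize a nonnegative linear function over $\mathrm{QSTAB}(\Gamma)$, the set of $z\ge0$ whose sum over every clique is at most 1 (see [8, Section 9.2]).
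- A *rectangle* is a product of a family of cliques and a family of stable sets in which every pair is disjoint. There are graphs for which the number of rectangles needed to cover all disjoint clique–stable set pairs is not bounded by any polynomial in $|W|$ (see [11]).

**Theorem 7.** *For arbitrary preferences, computing any of $LB_4$, $LB_7$, and $LB_8$ is NP-hard. Moreover, there is no family of linear relaxations of $P_c$, of size polynomial in $N$ and depending only on the preferences, whose bounds are at least $LB_4$ for all costs.*

**Proof.** Given $\Gamma$ and weights $\omega\ge0$, take the clients $w\in W$ and the facilities $0$, $w$, and $\bar w$ ($w\in W$). Client $w$ ranks first $\bar w$, then the neighbors of $w$, then $0$, then $w$, and then the rest. Put $f=0$, $c_{ww}=0$, and $c_{iw}=\omega_w$ for $i\ne w$. Under (2), the cost equals $\sum_w\omega_w(1-x_{ww})$.

If $C$ is a clique of $\Gamma$, then (6) with $i=0$ and the clients of $C$ implies $\sum_{w\in C}x_{ww}\le1$.

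Conversely, let $z\in\mathrm{QSTAB}(\Gamma)$. Put $x_{ww}=y_w=z_w$ and $x_{\bar ww}=y_{\bar w}=1-z_w$, and set the other coordinates of $(x,y)$ to zero. Delete the latter variables from the conflict graph. Then $y_0'$ is isolated. Each of $x_{\bar ww}$, $y_{\bar w}$, and $y_w'$ has value $1-z_w$ and has two neighbors, which have value $z_w$ and do not conflict with each other. Any other clique with at least two members consists of variables $x_{ww}$ or $y_w$ whose heads are distinct and form a clique of $\Gamma$. So the point lies in $R$ and satisfies all clique inequalities. Therefore,

$$LB_4=LB_7=LB_8=\sum_w\omega_w-\max\{\omega^{\mathrm T}z:z\in\mathrm{QSTAB}(\Gamma)\},$$

which proves NP-hardness.

For the second assertion we argue as in [10]. Suppose that a relaxation with $M$ inequalities dominates $LB_4$ for these preferences. Taking for $\omega$ the indicator of a clique $C$, we see that the affine function

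$$\sum_{w\in C}\sum_{i\ne w}x_{iw}-|C|+1$$

is nonnegative on the relaxation. By the Farkas lemma, it equals there a nonnegative combination of the $M$ slacks and the constant 1.

For each stable set $S$, fix a lifting of the feasible 0–1 point obtained above from the indicator $z$ of $S$. At this point the function equals $1-|C\cap S|$. Hence the matrix $(1-|C\cap S|)$ is a sum of $M+1$ nonnegative matrices of rank at most 1. Their supports are rectangles that cover all disjoint pairs. Since $N=O(|W|^2)$, the number $M$ cannot be polynomially bounded in $N$. ∎

## CONCLUSIONS

The chain of bounds obtained in [1] extends to

$$LB_4\le LB_7\le LB_8\le LB_9(k)\le LB_{10}(k)\le\mathrm{Opt}.$$

The first three bounds are NP-hard to compute in general. For fixed $k$, the stronger bound $LB_{10}(k)$ is given by a semidefinite program of polynomial size for all strict preferences. For preferences of bounded rank and for planar networks, it is given by a linear program constructed in polynomial time. In both classes, it can exceed $LB_9(k)$ by a factor exponential in the number of facilities.

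Two questions remain open. The first is whether the degree of the polynomial can be made small enough for computation, at least for $k=1$ and Euclidean preferences in the plane. The second is whether Theorem 4 holds for all networks that exclude a fixed minor. By Theorem 3, a positive answer would give linear formulations of polynomial size for those networks as well.

## REFERENCES

1. I. L. Vasil'ev, K. B. Klimentova, and Yu. A. Kochetov, "New Lower Bounds for the Facility Location Problem with Clients' Preferences," Comput. Math. Math. Phys. **49**, 1010–1020 (2009).
2. P. Hanjoul and D. Peeters, "A Facility Location Problem with Clients' Preference Orderings," Regional Sci. Urban Econom. **17**, 451–473 (1987).
3. L. Cánovas, S. García, M. Labbé, and A. Marín, "A Strengthened Formulation for the Simple Plant Location Problem with Order," Oper. Res. Lett. **35**, 141–150 (2007).
4. I. L. Vasilyev and K. B. Klimentova, "The Branch and Cut Method for the Facility Location Problem with Client's Preferences," J. Appl. Ind. Math. **4**, 441–454 (2010).
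5. I. Vasilyev, X. Klimentova, and M. Boccia, "Polyhedral Study of Simple Plant Location Problem with Order," Oper. Res. Lett. **41**, 153–158 (2013).
6. W. Ma, "When Is Assortment Optimization Optimal?" Management Sci. **69**, 2088–2105 (2023).
7. H. Khalid and B. Sturt, "Assortment Optimization and the Sample Average Approximation," arXiv:2510.00850 (2025).
8. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).
9. A. R. Karlin, C. Mathieu, and C. T. Nguyen, "Integrality Gaps of Linear and Semi-Definite Programming Relaxations for Knapsack," in *Proc. IPCO 2011*, pp. 301–314.
10. M. Yannakakis, "Expressing Combinatorial Optimization Problems by Linear Programs," J. Comput. Syst. Sci. **43**, 441–466 (1991).
11. M. Göös, "Lower Bounds for Clique vs. Independent Set," in *Proc. FOCS 2015*, pp. 1066–1076.
12. C. Pabbaraju, "Optimal Unambiguous DNFs and Alon–Saks–Seymour," arXiv:2608.02533 (2026).
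13. N. Bousquet, A. Lagoutte, and S. Thomassé, "Clique versus Independent Set," European J. Combin. **40**, 73–92 (2014).
14. M. Aprile and Y. Faenza, "Extended Formulations from Communication Protocols in Output-Efficient Time," Math. Program. **183**, 41–59 (2020).
15. N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir, "Crossing Patterns of Semi-Algebraic Sets," J. Combin. Theory Ser. A **111**, 310–326 (2005).
16. M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Convex Set Disjointness, Distributed Learning of Halfspaces, and LP Feasibility," arXiv:1909.03547 (2019).
17. E. Balas, "Disjunctive Programming: Properties of the Convex Hull of Feasible Points," Discrete Appl. Math. **89**, 3–44 (1998).
18. L. Lovász and A. Schrijver, "Cones of Matrices and Set-Functions and 0–1 Optimization," SIAM J. Optim. **1**, 166–190 (1991).
19. B. Chazelle, "Cutting Hyperplanes for Divide-and-Conquer," Discrete Comput. Geom. **9**, 145–158 (1993).
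20. M. Sharir and P. K. Agarwal, *Davenport–Schinzel Sequences and Their Geometric Applications* (Cambridge Univ. Press, Cambridge, 1995).
21. K. L. Clarkson and P. W. Shor, "Applications of Random Sampling in Computational Geometry, II," Discrete Comput. Geom. **4**, 387–421 (1989).
22. R. J. Lipton and R. E. Tarjan, "A Separator Theorem for Planar Graphs," SIAM J. Appl. Math. **36**, 177–189 (1979).
23. M. Thorup, "Compact Oracles for Reachability and Approximate Distances in Planar Digraphs," J. ACM **51**, 993–1024 (2004).
24. M. Laurent, "A Comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre Relaxations for 0–1 Programming," Math. Oper. Res. **28**, 470–496 (2003).
25. J. Fox, J. Pach, and A. Suk, "A Structure Theorem for Pseudo-Segments and Its Applications," in *Proc. SoCG 2024*.
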